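# On the prescribed-time attractivity of unknown linear systems under a single linear time-varying controller

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed loop is prescribed-time attractive if all its solutions tend to zero at a time chosen by the user. This note determines how little a linear controller may know about a noise-free linear time-invariant plant and still achieve this. It is proved that an arbitrary set of plants $\dot x=Fx+Gu$ of the same dimensions admits a common prescribed-time feedback $u=K(t)x$ if and only if every plant is controllable and zero is not a convex combination of the matrices $G$. The gain can be smooth and of polynomial growth, and the input tends to zero. In particular, there is one gain $K$ such that every controllable plant of these dimensions is served by $K$ or by $-K$. It is also proved that one first-order linear output-feedback controller serves all controllable and observable plants with given numbers of inputs and outputs, whatever their order. The constants in the transient bounds depend on the plant.

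## 1 Introduction

Prescribed-time controllers bring the state to zero at a commanded time $\tau$ by means of gains that become unbounded as $t\to\tau$ (Song et al., 2017; Holloway and Krstic, 2019; Krishnamurthy et al., 2020; Zhou and Shi, 2021). For linear loops this singularity is unavoidable (Shakouri, 2022), and the gain cannot even be integrable (Abdel Aal et al., 2026). In return, the growing gain overcomes uncertainty in the model.

Shakouri (2022) starts from the premise that a prescribed-time gain for $\dot x=Fx+Gu$ can be chosen without knowing $F$ and $G$, and studies whether its frozen values eventually stabilize the unknown plant. The available designs support this premise for plants with a known structure, typically a normal or triangular form with known control directions. We ask how far the premise holds when no structure is given: *which sets of plants share a prescribed-time gain?*

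The closest results we know are of three kinds. For one known controllable pair, a gain $K(t)$ can produce any transition matrix of positive determinant in any time (Abdelgalil and Georgiou, 2024), and known minimal plants admit prescribed-time output feedback with delays (Zhang and Fridman, 2026). For finite or compact sets of plants, linear periodic controllers with memory achieve asymptotic stability (Khargonekar et al., 1985; Miller, 2006). For larger classes, including unknown control directions, nonlinear controllers achieve asymptotic or practical convergence (Nussbaum, 1983; Mårtensson, 1985; Scheinker and Krstic, 2012).

In this note the controller is linear, the convergence is exact at $\tau$, and the set of plants need not be bounded or closed. Theorem 1 shows that memoryless state feedback meets only two obstructions: uncontrollability, and the trace obstruction familiar from the problem of Brockett (1999). Hence one bit of information about a controllable plant of known dimensions is necessary and sufficient (Corollary 1). The same gain works locally for $C^2$ nonlinear plants whose linearization is in the set (Corollary 2), but in general it cannot be frozen (Corollary 3). Theorem 2 shows that, for minimal plants, a single controller state removes the need for that bit, for state measurements, and for the plant order. Section 4 gives a closed-form gain.

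Several tools are borrowed. We enlarge the set of admissible motions by limits and Lie brackets, as in geometric and ensemble control (Jurdjevic, 1997; Li and Khaneja, 2009). We spread a negative trace by rotations (Crauel et al., 2007), and we concatenate contractions on shrinking intervals (Coron and Nguyen, 2017). The main work is to construct contractions that take arbitrarily little time, use no model, and have only polynomially large gains and peaks.

## 2 Preliminaries

### 2.1 Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm. The identity matrix is $I$, its columns are $e_i$, and $[X,X']=XX'-X'X$. The convex hull, taken without closure, is denoted by $\operatorname{conv}$. The columns of $G\in\mathbb R^{n\times m}$ are $g_1,\dots,g_m$. The letter $c$ denotes positive constants that may change from line to line.

Given a basis $H_1,\dots,H_d$ of $\mathbb R^{m\times n}$, where $d=nm$, we write $G\succ0$ if the first nonzero number among $\operatorname{tr}(GH_1),\dots,\operatorname{tr}(GH_d)$ is positive. Every $G\ne0$ satisfies exactly one of $G\succ0$ and $-G\succ0$.

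### 2.2 Problem Formulation

Fix $\tau>0$. The plant $\dot x=Fx+Gu$, $y=Cx$, under the feedback $u=K(t)y$ gives
$$\dot x=(F+GK(t)C)x,\tag{1}$$
where $K$ is locally integrable on $[0,\tau)$. The transition matrix of (1) is denoted by $\Phi(t,t')$. State feedback corresponds to $C=I$. A plant is *minimal* if it is controllable and observable.

**Definition 1.** A closed loop is *prescribed-time attractive (PTA)* if all its solutions tend to zero as $t\to\tau^-$. A *common prescribed-time gain* for a set $\mathcal P$ of pairs $(F,G)$ is a gain that makes (1), with $C=I$, PTA for every pair in $\mathcal P$.

**Problem 1.** Which sets $\mathcal P\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ have a common prescribed-time gain?

**Problem 2.** Can one linear output-feedback controller make the loop PTA for all minimal plants with $m$ inputs and $\ell$ outputs? If so, what is its least order?

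## 3 Main Results

Problems 1 and 2 are answered in Theorems 1 and 2. Both proofs use a calculus of the transition matrices that can be produced quickly and without a model.

Let $\Theta$ be a set of plants $\theta=(F,G,C)$ with the same numbers of inputs and outputs, partitioned into *cells*. In Theorem 1 each cell is a single plant, and in Theorem 2 there is only one cell. We use a small number $\varepsilon>0$ and the following terms.

- A *net* is a matrix of the size of $F$ that depends on $\varepsilon$ and $\theta$.
- A *field* is a matrix or vector that depends only on $\theta$ and is bounded on each cell.
- A *parameter* is a number or matrix that depends only on $\varepsilon$.

All $O(\cdot)$ estimates refer to $\varepsilon\to0$ and are uniform on each cell. **The constants, and how small $\varepsilon$ must be, may depend on the cell. The exponents may not.** A quantity is *moderate* if it is $O(\varepsilon^{-a})$ for some $a\ge0$.

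**Definition 2.** A net $M$ is *realizable* if for every order $q\ge1$ there are $p$ and piecewise constant gains $K_\varepsilon$ on $[0,T_\varepsilon]$, all independent of $\theta$, such that
$$T_\varepsilon=O(\varepsilon^q),\qquad \Phi(T_\varepsilon,0)=M+O(\varepsilon^q),$$
$$\sup_t\|K_\varepsilon(t)\|+\sup_{0\le t'\le t\le T_\varepsilon}\|\Phi(t,t')\|=O(\varepsilon^{-p}).$$

Realizable nets are moderate. A *word* is a product of letters taken from a fixed finite list of nets, where the sequence of letters may depend on $\varepsilon$ but not on $\theta$. A *subword* is a product of consecutive letters.

**Lemma 1.**

(a) *The net $\mathrm e^{GKC}$ is realizable for every parameter $K=O(1)$.*

(b) *A word in realizable nets is realizable if its length and the largest norm of its subwords are moderate. In particular, finite products of realizable nets are realizable.*

(c) *Suppose that for every $q$ there are realizable nets $A,B$ and a parameter $0\le h=O(\varepsilon^q)$ such that $M=A\mathrm e^{hF}B+O(\varepsilon^q)$. Then $M$ is realizable.*

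**Proof.** (a) Apply the constant gain $K/h$ for the time $h=\varepsilon^q$. The transition matrices are $\exp(\sigma(hF+GKC))$ with $0\le\sigma\le1$.

(b) Let the length $N$ and a bound $\beta\ge1$ for the subwords be $O(\varepsilon^{-a})$. Realize each letter to order $q+3a$, with error at most $\delta=O(\varepsilon^{q+3a})$, and concatenate the gains. The total time is $O(\varepsilon^q)$. Expanding in the errors shows that each subword changes by at most
$$\sum_{i\ge1}\binom Ni\beta^{i+1}\delta^i=\beta\big((1+\beta\delta)^N-1\big)=O(\varepsilon^q).$$
Every $\Phi(t,t')$ is a perturbed subword multiplied by at most two transition matrices from within single letters. Hence their supremum is moderate.

(c) Let $A,B=O(\varepsilon^{-a})$. Realize $B$ to order $q+a$, apply the zero gain for the time $h$, and then realize $A$ to order $q+a$. ∎

Taking $h=0$ and $B=I$ in (c) gives the *closure rule*: a net that can be approximated to every order by realizable nets is realizable.

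We also need to compute after part of the state has been annihilated. Let $E$ be a realizable net and $P_*$ a field of orthogonal projections with $EP_*=E$ and $P_*E=P_*$. Call a net $M=P_*MP_*$ *available* if $EM$ is realizable. Since $E$ is moderate and $(EM)(EM')=EMM'$, Lemma 1(b) and the closure rule hold for available nets too. When $E=P_*=I$, available means realizable.

Let $P$ be an available field of orthogonal projections. A field $X=PXP$ is a *$P$-generator* if $P\mathrm e^{sX}$ is available for every parameter $0\le s=O(1)$. Let $\mathfrak g(P)$ be the set of $X$ such that both $X$ and $-X$ are $P$-generators. For $E=P_*=I$, Lemma 1(a) gives $GKC\in\mathfrak g(I)$ for every constant $K$.

**Lemma 2.** *Let $X=PXP$ be a field.*

(a) *Suppose that for every parameter $0\le h=O(\varepsilon)$ there is an available net $S=PSP$ with $S=P+hX+O(h^{3/2})$. Then $X$ is a $P$-generator.*

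(b) *Sums of $P$-generators are $P$-generators, and $\mathfrak g(P)$ is a real Lie algebra.*

(c) *Let $X$ be a $P$-generator with $X^2=0$ or $\sup_{\sigma\ge0}\|\mathrm e^{\sigma X}\|=O(1)$. Then $P\mathrm e^{sX}$ is available for every moderate parameter $s\ge0$.*

(d) *If $P+sX$ is available for every real parameter $s=O(1)$, then $X\in\mathfrak g(P)$ and $-X^2$ is a $P$-generator.*

**Proof.** (a) Given $s$ and $q$, take $N=\lceil\varepsilon^{-2q}\rceil$ and $h=s/N$. Both $S$ and $P\mathrm e^{hX}$ have norm at most $1+O(h)$, so their first $N$ powers are bounded. Thus $S^N$ is available, and telescoping gives
$$S^N-P\mathrm e^{sX}=O(Nh^{3/2})=O(\varepsilon^q).$$
The closure rule applies.

(b) Constant factors are absorbed into $s$. For sums and brackets, apply (a) to
$$P\mathrm e^{hX}\mathrm e^{hX'}\quad\text{and}\quad P\mathrm e^{\sqrt hX}\mathrm e^{\sqrt hX'}\mathrm e^{-\sqrt hX}\mathrm e^{-\sqrt hX'}.$$

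(c) Apply Lemma 1(b) to $(P\mathrm e^{sX/N})^N$ with $N=\lceil s\rceil+1$.

(d) Apply (a) to $P\pm hX$ and to $(P+\sqrt hX)(P-\sqrt hX)=P-hX^2$. ∎

Part (d) is the source of damping that does not depend on unknown signs. The next lemma explains why our goal is to realize the zero net.

**Lemma 3.** *Suppose that the zero net is realizable. Then there are $p\ge1$ and, for all small $\varepsilon$, a $C^\infty$ gain $K_\varepsilon$ with compact support in $(0,\varepsilon)$ and $\|K_\varepsilon\|\le\varepsilon^{-p}$, such that on each cell, for all sufficiently small $\varepsilon$,*
$$\|\Phi(\varepsilon,0)\|\le\varepsilon,\qquad\|\Phi(t,t')\|\le\varepsilon^{-p}\quad(0\le t'\le t\le\varepsilon).\tag{2}$$

**Proof.** Take $q=2$ in Definition 2 and extend the gain by zero to $[0,\varepsilon]$. After increasing $p$, we have $\|K_\varepsilon\|\le\varepsilon^{-p}$, $\Phi(t,t')=O(\varepsilon^{1-p})$ and $\Phi(\varepsilon,0)=O(\varepsilon^2)$. Truncation and mollification give a smooth, compactly supported gain with the same bound, at $L^1$ distance at most $\exp(-\varepsilon^{-p})$. By Gronwall's inequality, the transition matrices change by at most $c\exp(c\varepsilon^{1-p}-\varepsilon^{-p})=O(\varepsilon^2)$. ∎

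The next two lemmas are used for Theorem 1. In both, $\Theta$ consists of all controllable plants $(F,G,I)$ of dimensions $(n,m)$ with $G\succ0$, and each cell is a single plant. Let $P_1$ be the orthogonal projection onto $(\operatorname{Im}G)^\perp$.

**Lemma 4.** *There is a realizable net $E$ such that, for every column $g$ of $G$,*
$$EP_1=E,\qquad P_1E=P_1,\qquad(\|g\|^2I-gg^T)E=\|g\|^2P_1.\tag{3}$$

**Proof.** Put $Y=G\sum_{i=1}^d\varepsilon^{i-1}H_i$ and $\alpha=\operatorname{tr}Y$. Then $Y=O(1)$, and $G\succ0$ gives $\alpha\ge c\varepsilon^{d-1}$ for small $\varepsilon$. For $1\le i,j\le m$, the skew-symmetric fields
$$\Omega_{ij}=g_ig_j^T-g_jg_i^T=\sum_{l=1}^n[g_ie_l^T,\,g_je_l^T]$$
belong to $\mathfrak g(I)$. Hence the rotations $\mathrm e^{\varepsilon\Omega_{ij}}$ are realizable. This list of rotations is closed under inversion.

Give $\mathbb R^{n\times n}$ the Frobenius inner product. Let $\Pi$ be the orthogonal projection onto the matrices that commute with all $\Omega_{ij}$, and put $\bar Y=\Pi Y$.

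*Step 1: the net $\mathrm e^{-\bar Y}$ is realizable.* Write $\operatorname{Ad}_UZ=UZU^{-1}$ and $\operatorname{ad}_\Omega Z=[\Omega,Z]$. The operators $\operatorname{ad}_{\Omega_{ij}}$ are skew-adjoint, so
$$\mathcal T:=\frac1{m^2}\sum_{i,j}\operatorname{Ad}_{\exp(\varepsilon\Omega_{ij})}=\operatorname{id}+\frac{\varepsilon^2}{2m^2}\sum_{i,j}\operatorname{ad}_{\Omega_{ij}}^2+O(\varepsilon^4)$$
is self-adjoint. It is the identity on $\operatorname{Im}\Pi$ and has norm at most $1-c\varepsilon^2$ on $\ker\Pi$. With $L=\lceil\varepsilon^{-3}\rceil$, we obtain $\mathcal T^L=\Pi+O(\mathrm e^{-c/\varepsilon})$.

The operator $\mathcal T^L$ is the expectation of $\operatorname{Ad}_U$, where $U$ is a product of $L$ rotations with independent, uniformly distributed index pairs. We replace this expectation by a short average that does not depend on the plant.

Fix $q$ and draw $N=\lceil\varepsilon^{-2q-1}\rceil$ independent such words $U_1,\dots,U_N$. Hoeffding's inequality (Hoeffding, 1963) states that the mean of $N$ independent variables in $[-1,1]$ differs from its expectation by more than $\delta$ with probability at most $2\mathrm e^{-N\delta^2/2}$. For a fixed $G$, each of the $n^4$ entries of $N^{-1}\sum_i\operatorname{Ad}_{U_i}-\mathcal T^L$ therefore exceeds $\varepsilon^q$ in modulus with probability at most $2\mathrm e^{-1/(2\varepsilon)}$.

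For skew-symmetric matrices, $\|\mathrm e^\Omega-\mathrm e^{\Omega'}\|\le\|\Omega-\Omega'\|$. On the ball $\|G\|\le1/\varepsilon$, these entries are thus Lipschitz in $G$ with constant $c(n,m)\varepsilon^{-3}$. The ball has an $\varepsilon^{q+3}$-dense subset of $O(\varepsilon^{-(q+4)d})$ points. By the union bound, for small $\varepsilon$ one choice of index sequences makes all the entries $O(\varepsilon^q)$ on the whole ball. Fix that choice. Every $G$ eventually lies in the ball, so
$$\frac1N\sum_{i=1}^NU_iYU_i^{-1}=\bar Y+O(\varepsilon^q).$$
With $J=\lceil\varepsilon^{-q}\rceil$, it follows that
$$S:=\prod_{i=1}^NU_i\mathrm e^{-Y/(NJ)}U_i^{-1}=I-\frac{\bar Y}{J}+O\!\left(\frac{\varepsilon^q}{J}\right),\qquad S^J=\mathrm e^{-\bar Y}+O(\varepsilon^q).$$
Now $S^J$ is a word of moderate length in the rotations and in $\mathrm e^{-Y/(NJ)}$, which is realizable by Lemma 1(a). Its subwords have norm at most $\mathrm e^{\|Y\|}$. Lemma 1(b) and the closure rule complete Step 1.

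*Step 2: the powers of $\mathrm e^{-\bar Y}$ converge.* Let $r=\operatorname{rank}G$.

If $r=1$, all $\Omega_{ij}$ vanish, so $\bar Y=Y$. Moreover $Y^2=\alpha Y$, $YG=\alpha G$ and $P_1Y=0$. Put $E=I-Y/\alpha$. Then $\mathrm e^{-\sigma\bar Y}=E+\mathrm e^{-\sigma\alpha}Y/\alpha$. The first two identities in (3) are immediate. The third follows from the second, because $\|g\|^2I-gg^T=\|g\|^2P_1$.

If $r\ge2$, the $\Omega_{ij}$ span the skew-symmetric matrices supported on $\operatorname{Im}G$. Hence $\Pi$ is the average of $\operatorname{Ad}_U$ over the rotation group of $\operatorname{Im}G$. The average of $U$ itself is $P_1$, so $YP_1$ averages to $P_1YP_1=0$. The remainder $Y(I-P_1)$ is supported on $\operatorname{Im}G$ and has trace $\alpha$. Since the group is transitive on the unit sphere of $\operatorname{Im}G$, the symmetric part of the remainder averages to $(\alpha/r)(I-P_1)$. Its skew part remains skew. Therefore $\|\mathrm e^{-\sigma\bar Y}-P_1\|=\mathrm e^{-\sigma\alpha/r}$. Put $E=P_1$, which satisfies (3).

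In both cases $E=O(\varepsilon^{-d})$, and for all $\sigma\ge0$,
$$\|\mathrm e^{-\sigma\bar Y}-E\|\le c\,\varepsilon^{-d}\mathrm e^{-\sigma\alpha/r}.$$
Take $\sigma=\lceil\varepsilon^{-d}\rceil$, so that $\sigma\alpha\ge c/\varepsilon$. By Lemma 1(b) and the closure rule, $E$ is realizable. ∎

**Lemma 5.** *The zero net is realizable.*

**Proof.** We begin with a shear construction. Let $P$ be as in Lemma 2, and let $b=Pb$ be a vector field such that $X_k=bk^TP\in\mathfrak g(P)$ for every constant $k\in\mathbb R^n$. From $X_kX_{k'}=(k^Tb)X_{k'}$ we get
$$Z:=\sum_{i=1}^n[X_{e_i},[X_{e_i},X_k]]=bk^T(\|b\|^2P-bb^T).\tag{4}$$
Thus $Z\in\mathfrak g(P)$ and $Z^2=0$. By Lemma 2(c), $P+sZ$ is available for every moderate real parameter $s$.

Put $V_0=\{0\}$ and $b_{0j}=g_j$. Define recursively
$$V_{l+1}=V_l+\operatorname{span}\{b_{l1},\dots,b_{lm}\},\qquad b_{l+1,j}=\|b_{lj}\|^2P_{l+1}Fb_{lj},$$
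where $P_l$ is the orthogonal projection onto $V_l^\perp$. Then $Fb_{lj}\in V_{l+2}$, whether or not $b_{lj}$ vanishes. Hence $FV_l\subset V_{l+1}$. Since $V_1=\operatorname{Im}G$, controllability gives $P_n=0$.

We claim that for all $l\ge1$, all $j$, all constant $k$ and all parameters $s=O(1)$, the net
$$P_l+s\,b_{lj}k^TP_l\tag{5}$$
is available with respect to the pair $(E,P_1)$ of Lemma 4. The case $l=n$ proves the lemma.

*The case $l=1$.* Apply (4) with $P=I$ and $b=g_j$, in the setting where available means realizable. For $h$ a power of $\varepsilon$, the net $I+(s/h)Z$ is then realizable. By (3), we have $E^2=E$, $Eg_j=0$ and $ZE=\|g_j\|^2g_jk^TP_1$. Consequently,
$$E\,\mathrm e^{hF}\Big(I+\frac shZ\Big)E=E\big(P_1+s\,b_{1j}k^TP_1\big)+O(h\varepsilon^{-2d}).$$
Lemma 1(c) with $h=\varepsilon^{q+2d}$ gives the claim.

*From $l$ to $l+1$.* Taking $s=0$ in (5) shows that $P_l$ is available. By Lemma 2(d), each $b_{lj}k^TP_l$ lies in $\mathfrak g(P_l)$. By Lemma 2(b) and (d),
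$$X=-\sum_{i,j}(b_{lj}e_i^TP_l)^2=-\sum_jb_{lj}b_{lj}^T$$
is a $P_l$-generator. It is negative semidefinite, and $P_l\mathrm e^{X/\varepsilon}=P_{l+1}+O(\mathrm e^{-c/\varepsilon})$. Lemma 2(c) and the closure rule show that $P_{l+1}$ is available.

Now apply (4) with $P=P_l$ and $b=b_{lj}$. For $h=\varepsilon^{q+2d}$, the nets
$$A=EP_{l+1},\qquad B=E\Big(P_l+\frac shZ\Big)P_{l+1}=EP_{l+1}+\frac sh\|b\|^2Eb\,k^TP_{l+1}$$
are realizable. By (3), $P_{l+1}E=P_{l+1}$, so $P_{l+1}Eb=0$. Also $Eb-b\in V_1$ and $FV_1\subset V_{l+1}$, so $P_{l+1}FEb=P_{l+1}Fb$. Therefore
$$A\mathrm e^{hF}B=E\big(P_{l+1}+s\,b_{l+1,j}k^TP_{l+1}\big)+O(h\varepsilon^{-2d}),$$
and Lemma 1(c) completes the induction. ∎

**Theorem 1.** *A nonempty set $\mathcal P\subset\mathbb R^{n\times n}\times\mathbb R^{n\times m}$ has a common prescribed-time gain if and only if every pair in $\mathcal P$ is controllable and*
$$0\notin\operatorname{conv}\{G:(F,G)\in\mathcal P\}.\tag{6}$$
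*In that case the gain can be chosen $C^\infty$ on $[0,\tau)$ with $\|K(t)\|\le c_0(\tau-t)^{-\nu}$, where $\nu$ depends only on $n$ and $m$. Moreover, for each plant in $\mathcal P$ there is a constant $c$ such that*
$$\|x(t)\|+\|u(t)\|\le c\,\mathrm e^{-1/(\tau-t)}\|x(0)\|,\qquad0\le t<\tau.\tag{7}$$

**Proof.** *Necessity.* If $(F,G)$ is uncontrollable, take $w\ne0$ with $w^TF^iG=0$ for all $i$. Then $w^T\mathrm e^{-tF}x(t)$ is constant under any input, so the solution with $x(0)=w$ does not tend to zero.

Next, a PTA loop satisfies $\Phi(t,0)\to0$. Liouville's formula reads
$$\det\Phi(t,0)=\exp\Big(t\operatorname{tr}F+\operatorname{tr}\Big(G\int_0^tK\Big)\Big).\tag{8}$$
Thus $\operatorname{tr}(G\int_0^tK)\to-\infty$ for every input matrix in $\mathcal P$, and hence for every convex combination of them. No such combination can be zero.

*Sufficiency.* We use lexicographic separation (Hammer, 1955). In finite dimension, a convex set that misses the origin lies in a closed half-space bounded by a hyperplane through the origin. Apply this to the set in (6), then to its intersection with that hyperplane, and so on. If an intersection is empty, choose the next half-space arbitrarily. After $d$ steps, the defining functionals give a basis $H_1,\dots,H_d$ for which $G\succ0$ throughout $\mathcal P$.

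Lemmas 5 and 3 now provide gains $K_\varepsilon$ and an exponent $p$. The basis affects only the constants in their proofs, so $p$ depends only on $n$ and $m$. Put
$$t_j=\tau-\frac\tau j,\qquad\varepsilon_j=t_{j+1}-t_j=\frac{\tau}{j(j+1)},\qquad j\ge1.$$
On $[t_j,t_{j+1}]$, let $K(t)=K_{\varepsilon_j}(t-t_j)$. For the finitely many $j$ for which $K_{\varepsilon_j}$ is not defined, let $K(t)=0$. This gain is smooth. On the $j$th interval we have $\varepsilon_j^{-1}\le2\tau(\tau-t)^{-2}$, which gives the gain bound with $\nu=2p$.

Fix a plant. For all large $j$, (2) holds on the $j$th interval and $\varepsilon_j^{-p}\le2^j$. The earlier intervals contribute a constant factor. Thus, for $t\in[t_j,t_{j+1}]$,
$$\|x(t)\|+\|u(t)\|\le c\,4^j\Big(\prod_{i<j}\varepsilon_i\Big)\|x(0)\|=\frac{c\,4^j\tau^{j-1}}{(j-1)!\,j!}\|x(0)\|.\tag{9}$$
Since $1/(\tau-t)\le(j+1)/\tau$ on this interval, (7) follows. ∎

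**Corollary 1.** *For given $n$, $m$ and $\tau$ there is one gain $K$ such that every controllable pair of these dimensions is made PTA by exactly one of $u=K(t)x$ and $u=-K(t)x$. No gain serves both $(F,G)$ and $(F,-G)$.*

**Proof.** Apply Theorem 1 to all controllable pairs with $G\succ0$, for any fixed basis, and note that $G(-K)=(-G)K$. The last assertion follows from (6). ∎

With the coordinate basis, the only information used about the plant is the sign of the first nonzero entry of $G$.

**Corollary 2.** *Let $K$ be the gain constructed in Theorem 1. Let $f$ be $C^2$ near the origin, with $f(0,0)=0$ and linearization $(F,G)\in\mathcal P$. Then the solutions of $\dot x=f(x,K(t)x)$ with sufficiently small $x(0)$ exist on $[0,\tau)$ and satisfy (7).*

**Proof.** Let $j$ be large, write $\varepsilon=\varepsilon_j$, and suppose that $\rho:=\|x(t_j)\|\le\varepsilon^{5p+1}$. As long as $\|x\|\le2\varepsilon^{-p}\rho$ on $[t_j,t_{j+1}]$, both $x$ and $u$ are small, and the nonlinear remainder is at most $c\varepsilon^{-2p}\|x\|^2$. By (2), it contributes at most
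$$4c\,\varepsilon^{1-5p}\rho^2\le4c\,\varepsilon^2\rho\le\varepsilon\rho$$
to the variation-of-constants formula. The assumed bound on $x$ therefore persists up to $t_{j+1}$, and
$$\|x(t_{j+1})\|\le2\varepsilon_j\rho\le\varepsilon_{j+1}^{5p+1}.$$
For small $x(0)$, Gronwall's inequality starts this induction at a fixed large index. We obtain (9) with $8^j$ in place of $4^j$, which still implies (7). ∎

The next corollary shows that a common prescribed-time gain need not approach the stabilizing constant gains.

**Corollary 3.** *Let $0<\operatorname{rank}G<n$, and let $R$ be the reflection in a hyperplane containing $\operatorname{Im}G$. For all $F$ in an open dense set, the pairs $(F,G)$ and $(RF,G)$ have a common prescribed-time gain. For any gain and at every time, at least one of their two frozen-time matrices has a real nonnegative eigenvalue.*

**Proof.** Both pairs are controllable for $F$ in an open dense set, and (6) holds. Since $RG=G$, we have $\det(RF+GK)=-\det(F+GK)$. One of the two characteristic polynomials is therefore nonpositive at zero. ∎

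**Remark 1.** The freezing result of Shakouri (2022) is stated for gains whose entries have finite or infinite limits in modulus. The gain of Theorem 1 is outside that class, because it is unbounded and vanishes at every $t_j$. Its singularity can instead be avoided by repeating one interval. Follow $K$ up to $t_j$, and then repeat its restriction to $[t_j,t_{j+1}]$ forever. Given a plant and $\sigma>0$, (2) and (9) show that for all large $j$ this bounded gain is exponentially stabilizing and gives $\|x(t)\|\le\sigma\|x(0)\|$ for $t\ge t_j$.

We turn to Problem 2. Consider the controller
$$\dot z=\kappa_0(t)z+\kappa_1(t)^Ty,\qquad u=\kappa_2(t)z,\qquad z\in\mathbb R.\tag{10}$$

**Theorem 2.** *For given $m$, $\ell$ and $\tau$ there are $C^\infty$ coefficients $\kappa_0,\kappa_1,\kappa_2$ on $[0,\tau)$ with the following property. For every minimal plant with $m$ inputs and $\ell$ outputs, of any order, there is a constant $c$ such that the loop closed by (10) satisfies*
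$$\|x(t)\|+|z(t)|+\|u(t)\|\le c\,\mathrm e^{-1/(\tau-t)}\big(\|x(0)\|+|z(0)|\big).\tag{11}$$
*No linear controller makes a nonminimal plant PTA, and no memoryless linear controller serves all minimal plants. Hence the least order in Problem 2 is one.*

**Proof.** Uncontrollable plants were excluded in the proof of Theorem 1. If the plant is unobservable, start it at a nonzero unobservable state with the controller at rest. Then $y\equiv0$ and $u\equiv0$, so $x(t)=\mathrm e^{tF}x(0)$ does not tend to zero at $\tau$. A memoryless controller cannot serve both $(F,G,C)$ and $(F,-G,C)$, by (8) with $KC$ in place of $K$.

For existence, write the closed loop in the form (1), with matrices
$$\hat F=\operatorname{diag}(F,0),\quad\hat G=\operatorname{diag}(G,1),\quad\hat C=\operatorname{diag}(C,1),\quad\hat K=\begin{bmatrix}0&\kappa_2\\\kappa_1^T&\kappa_0\end{bmatrix}.$$
We use Lemma 1(a) only with gains of this form. Concatenation and smoothing preserve the zero block.

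Fix $N\ge1$. Let $g$ range over the columns of $F^iG$, and $v^T$ over the rows of $CF^i$, for $0\le i<N$. Put $W_c=\sum gg^T$ and $W_o=\sum vv^T$. Let $\Theta_N$ be the set of plants of order at most $N$ with
$$\|F\|,\|G\|,\|C\|\le N,\qquad W_c\ge I/N,\qquad W_o\ge I/N.$$
These sets increase with $N$ and exhaust the minimal plants. We regard the augmented plants from $\Theta_N$ as one cell and show that the zero net is realizable.

Let $\zeta$ be the unit vector of the coordinate $z$, and extend plant vectors and matrices by zeros. If $g$ is a column of $G$ and $v^T$ is a row of $C$, then $g\zeta^T$, $\zeta v^T$ and $\zeta\zeta^T$ belong to $\mathfrak g(I)$. By Lemma 2(c), the nets
$$I+s\,g\zeta^T,\qquad I+s\,\zeta v^T\tag{12}$$
are realizable for all moderate parameters $s$. So is $P=I-\zeta\zeta^T$, which differs from $\exp(-\zeta\zeta^T/\varepsilon)$ by $O(\mathrm e^{-1/\varepsilon})$.

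Direct multiplication gives
$$\Big(I-\frac sh g\zeta^T\Big)\mathrm e^{h\hat F}\Big(I+\frac sh g\zeta^T\Big)=I+s\,Fg\zeta^T+O\big(h(1+|s|)\big),$$
$$\Big(I+\frac sh\zeta v^T\Big)\mathrm e^{h\hat F}\Big(I-\frac sh\zeta v^T\Big)=I+s\,\zeta v^TF+O\big(h(1+|s|)\big).$$
By Lemma 1(c) and induction on $i$, the nets (12) are realizable for all columns of $F^iG$ and all rows of $CF^i$. Hence so is
$$P(I+s\,g\zeta^T)(I+\zeta v^T)P=P+s\,gv^T.$$
Lemma 2(b) and (d) now show that
$$X=-\sum_{g,v}(gv^T)^2=-\sum_{g,v}gg^Tvv^T=-W_cW_o$$
is a $P$-generator. On the plant space, $X$ is similar, through $W_o^{1/2}$, to $-W_o^{1/2}W_cW_o^{1/2}\le-N^{-2}I$. Therefore $\|P\mathrm e^{\sigma X}\|\le c\,\mathrm e^{-\sigma/N^2}$ uniformly on $\Theta_N$. Lemma 2(c) with $s=1/\varepsilon$ and the closure rule show that the zero net is realizable.

Lemma 3 gives gains $\hat K_{N,\varepsilon}$ and an exponent $p_N$. Choose indices $j_1<j_2<\cdots$ such that, for $j\ge j_N$, the gain $\hat K_{N,\varepsilon_j}$ satisfies (2) on all of $\Theta_N$ and $\varepsilon_j^{-p_N}\le2^j$. Use this gain on $[t_j,t_{j+1}]$ when $j_N\le j<j_{N+1}$, and use zero before $t_{j_1}$.

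Each minimal plant lies in $\Theta_N$ for all large $N$. For all large $j$, the $j$th interval therefore contracts its augmented state by the factor $\varepsilon_j$, with gain and peak at most $2^j$. Thus (9) holds for the augmented state, and (11) follows. ∎

**Remark 2.** Theorems 1 and 2 are existence results for exact measurements. The exponent $\nu$ is not optimized, and Theorem 2 asserts no polynomial bound on the coefficients. The constants in (7) and (11) depend on the plant and may be very large. No robustness to noise or persistent disturbances is claimed; see Aldana-López et al. (2023) for such limitations of prescribed-time algorithms.

## 4 Example

For planar plants with a known input vector, a common gain can be written explicitly. Let
$$F=\begin{bmatrix}f_{11}&b\\f_{21}&f_{22}\end{bmatrix},\qquad G=\begin{bmatrix}0\\1\end{bmatrix}.$$
All four entries of $F$ are unknown. We assume only controllability, that is, $b\ne0$. With $\sigma=1/(\tau-t)$, take
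$$K(t)=\big[\,2\sigma^5\cos(\sigma^2)+\sigma^4\sin(\sigma^2),\quad2\sigma-\sigma^2\,\big].\tag{13}$$
Put $\xi_1=x_1$ and $\xi_2=\sigma^{-2}x_2-x_1\sin(\sigma^2)$. Since $\dot\sigma=\sigma^2$, differentiation gives
$$\frac{d\xi}{d\sigma}=\big(\bar A+D(\sigma)+O(\sigma^{-2})\big)\xi\qquad(\sigma\to\infty),$$
where
$$\bar A=\begin{bmatrix}0&b\\-b/2&-1\end{bmatrix},\qquad D(\sigma)=b\begin{bmatrix}\sin(\sigma^2)&0\\\frac12\cos(2\sigma^2)&-\sin(\sigma^2)\end{bmatrix}.$$
The matrix $\bar A$ has trace $-1$ and determinant $b^2/2$, so it is Hurwitz for either sign of $b$.

Integration by parts gives $Q(\sigma):=-\int_\sigma^\infty D=O(1/\sigma)$. For large $\sigma$, the substitution $\xi=(I+Q)w$ yields $dw/d\sigma=(\bar A+O(1/\sigma))w$. Hence $\xi$ decays exponentially in $\sigma$. Both $x$ and $u$ are bounded by a power of $\sigma$ times $\|\xi\|$, so they tend to zero at $\tau$ for every such plant.

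On the other hand,
$$\det(F+GK(t))=-2b\,\sigma^5\cos(\sigma^2)+O(\sigma^4).$$
Every one of these PTA loops therefore has a positive frozen-time eigenvalue at times arbitrarily close to $\tau$.

## 5 Conclusions

A set of linear time-invariant plants of the same dimensions shares a prescribed-time state-feedback gain exactly when its members are controllable and the convex hull of their input matrices misses the origin. The gain can be smooth, with a polynomial singularity and a vanishing input, although its frozen values need not be stabilizing. With one controller state, a single linear output feedback serves all minimal plants with the given numbers of inputs and outputs. The least possible exponent $\nu$ in Theorem 1 is not determined here.

## References

Abdel Aal, O. F., Chen, J., Viola, J. and Chen, Y. (2026). Fundamental limits of prescribed-time regulation: gain budgets, accuracy frontiers, and arrival costs. arXiv:2610.17484.

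Abdelgalil, M. and Georgiou, T. T. (2024). Collective steering in finite time: controllability on $\mathrm{GL}^+(n,\mathbb R)$. arXiv:2411.18766.

Aldana-López, R., Seeber, R., Haimovich, H. and Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica* 158, 111284.

Brockett, R. W. (1999). A stabilization problem. In *Open Problems in Mathematical Systems and Control Theory*. Springer.

Coron, J.-M. and Nguyen, H.-M. (2017). Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach. *Archive for Rational Mechanics and Analysis* 225, 993–1023.

Crauel, H., Damm, T. and Ilchmann, A. (2007). Stabilization of linear systems by rotation. *Journal of Differential Equations* 234, 412–438.

Hammer, P. C. (1955). Maximal convex sets. *Duke Mathematical Journal* 22, 103–106.

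Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 13–30.

Holloway, J. and Krstic, M. (2019). Prescribed-time output feedback for linear systems in controllable canonical form. *Automatica* 107, 77–85.

Jurdjevic, V. (1997). *Geometric Control Theory*. Cambridge University Press.

Khargonekar, P. P., Poolla, K. and Tannenbaum, A. (1985). Robust control of linear time-invariant plants using periodic compensation. *IEEE Transactions on Automatic Control* 30, 1088–1096.

Krishnamurthy, P., Khorrami, F. and Krstic, M. (2020). A dynamic high-gain design for prescribed-time regulation of nonlinear systems. *Automatica* 115, 108860.

Li, J.-S. and Khaneja, N. (2009). Ensemble control of Bloch equations. *IEEE Transactions on Automatic Control* 54, 528–536.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems & Control Letters* 6, 87–91.

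Miller, D. E. (2006). Near optimal LQR performance for a compact set of plants. *IEEE Transactions on Automatic Control* 51, 1423–1439.

Nussbaum, R. D. (1983). Some remarks on a conjecture in parameter adaptive control. *Systems & Control Letters* 3, 243–246.

Scheinker, A. and Krstic, M. (2012). A universal extremum seeking-based stabilizer for unknown LTV systems with unknown control directions. *Proceedings of the American Control Conference*.

Shakouri, A. (2022). On the prescribed-time attractivity and frozen-time eigenvalues of linear time-varying systems. *Automatica* 140, 110173.

Song, Y., Wang, Y., Holloway, J. and Krstic, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 243–251.

Zhang, K.-K. and Fridman, E. (2026). Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems. arXiv:2610.38417.

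Zhou, B. and Shi, Y. (2021). Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback. *IEEE Transactions on Automatic Control* 66, 6123–6130.
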